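\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}[equation]{Question}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\matr}{\mathbb{M}}
\newcommand{\St}{\mathbf{States}}
\newcommand{\retro}{\mathscr{R}}
\newcommand{\Petz}{\mathrm{P}}
\newcommand{\fA}{\mathfrak{A}}
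\newcommand{\fB}{\mathfrak{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}

\title{Retrodicting a fair coin: short proofs that single out\\
the Petz recovery map in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs that the retrodiction axioms of Parzygnat and Buscemi single out the Petz recovery map, for channels between finite-dimensional $C^*$-algebras with faithful states.
Their theorem that a rotated Petz family is involutive only at rotation zero is reduced to a sign in one qubit measurement, and the same measurement settles all averages of rotated maps.
Their wider claim, that no other family on their list satisfies all the axioms, is now known to follow from a uniqueness theorem due to Surace--Li--Buscemi for full matrix algebras and to Ono--Umekawa for direct sums.
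We reprove uniqueness in both settings from two elementary lemmas.
The main point is that every noisy channel on a fair coin is its own retrodiction.
This makes a certain pairing of observables symmetric, and therefore bilinear.
\end{abstract}

\tableofcontents

\section{Comparing candidates versus proving uniqueness}

A noisy process usually cannot be undone, but someone who holds a prior on its input can still reason backwards from its output. Classically this is done with Bayes' rule. Quantum theory offers many candidates, among them the Petz recovery map~\cite{Pe88}, its rotated and averaged versions~\cite{Wi15,STH16,JRSWW18}, and the state-retrieval map of Surace and Scandi~\cite{SuSc23}.

To compare them, Parzygnat and Buscemi~\cite{PaBu23} asked that retrodiction respect series and parallel composition, invert reversible processes, and return the original process when applied twice. Like them, we work throughout with finite-dimensional algebras and faithful states. Their main result has a precise form and a wider form.
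\begin{enumerate}
\item Of the rotated Petz families, only the unrotated one is involutive~\cite[Theorem~6.5]{PaBu23}.
\item Of all the candidates they list, only the Petz family satisfies every axiom~\cite[Section~1 and Table~1]{PaBu23}.
\end{enumerate}
They prove the first by comparing Choi matrices for a bit-flip channel, with parameters tuned so that two periods are incommensurable. For the second, they construct separate counterexamples for the different candidates.

The second statement has since been strengthened to uniqueness among \emph{all} families, answering~\cite[Question~7.1]{PaBu23}. Surace, Li, and Buscemi~\cite{SLB26} did this for full matrix algebras. They show that retrodiction is affine, handle uniform priors by the Mendl--Wolf theorem on unital channels~\cite{MeWo09}, reach other priors through specially built compression channels, and then remove a leftover unitary rotation. Ono and Umekawa~\cite{OnUm26} cover direct sums, as part of a reconstruction of quantum theory. They first derive Bayes' rule for all classical channels, use it to construct an order isomorphism from effects to states, and then remove a leftover Jordan automorphism.

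In this paper, both statements are proved by retrodicting measurements whose predicted outcome is a fair coin. Theorem~\ref{thm:rotated} is the first statement, and its proof takes a few lines from the definitions. Theorem~\ref{thm:unique} is the uniqueness theorem, which gives the second. Neither theorem is new, and their proofs are independent except that the first supplies the involutivity of the Petz family.

Three ingredients of our uniqueness proof appear in the works just mentioned. Reversing a circuit by exchanging preparation with discarding is used in~\cite{SLB26}, as is the device of adjoining two identical ancillas at the end. The maps $J_\alpha$ below, and their relation to retrodiction, appear in~\cite{OnUm26} and in work of Surace~\cite{Su26}, where they come from the classical Bayes rule. What we add is a shortcut at two points. Linearity of $J_\alpha$ follows from a single symmetry identity (Lemma~\ref{lem:coin}), and $J_\alpha$ is then computed directly, without first showing that it is positive or invertible.

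\section{Retrodiction functors and the Petz recovery maps}

An \emph{algebra} will mean a finite direct sum of complex matrix algebras, with $\tr$ the sum of the traces of the blocks. We write $\mE^*$ for the adjoint of a linear map $\mE$ with respect to the inner product $\tr(A^\dag B)$, and $\Ad_V(A):=VAV^\dag$, so that $\Ad_V^*=\Ad_{V^\dag}$. If $\mE$ is completely positive and trace-preserving (CPTP), then $\mE^*$ is completely positive and unital. In $\matr_2$, we use the Pauli matrices $X$ and $Z$, the state $\tau:=\diag(\frac12,\frac12)$, and the matrix unit $K:=|0\rangle\langle1|$. The next two definitions are from~\cite{PaBu23}.

\begin{definition}
The objects of the category $\St$ are pairs $(\fA,\alpha)$, where $\fA$ is an algebra and $\alpha\in\fA$ is a \define{faithful state}, i.e., positive, invertible, and of trace one. A morphism $(\fA,\alpha)\xrightarrow{\mE}(\fB,\beta)$ is a CPTP map with $\mE(\alpha)=\beta$. A \define{retrodiction family} $\retro$ assigns to each such morphism a morphism $(\fB,\beta)\xrightarrow{\retro(\mE)}(\fA,\alpha)$.\footnote{The prior $\alpha$ is part of the data of the morphism, so $\retro(\mE)$ may depend on it. No continuity or linearity in $\mE$ or $\alpha$ is assumed.} It is a \define{retrodiction functor} iff it is
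\begin{enumerate}
\item \define{compositional}: $\retro(\mF\circ\mE)=\retro(\mE)\circ\retro(\mF)$,
\item \define{tensorial}: $\retro(\mE\otimes\mE')=\retro(\mE)\otimes\retro(\mE')$,
\item \define{inverting}: $\retro(\mE)=\mE^{-1}$ for every isomorphism $\mE$ (in particular $\retro(\id)=\id$), and
\item \define{involutive}: $\retro(\retro(\mE))=\mE$.
\end{enumerate}
\end{definition}

\begin{definition}
For $t\in\R$, the \define{rotated Petz family} is given by
\begin{equation}\label{eq:petz}
\retro^{\Petz,t}(\mE):=\Ad_{\alpha^{1/2-it}}\circ\mE^*\circ\Ad_{\beta^{-1/2+it}}.
\end{equation}
The \define{Petz family} is $\retro^{\Petz}:=\retro^{\Petz,0}$. For a probability measure $\mu$ on $\R$, the \define{averaged family} is given by $\retro^{\Petz,\mu}(\mE):=\int\retro^{\Petz,t}(\mE)\,d\mu(t)$.
\end{definition}

The map~\eqref{eq:petz} is completely positive and sends $\beta$ to $\alpha$. It preserves the trace because its adjoint $\Ad_{\beta^{-1/2-it}}\circ\mE\circ\Ad_{\alpha^{1/2+it}}$ is unital. These properties survive averaging, so all of the above are retrodiction families.

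The following known facts~\cite{LiWi18,Wi15,PaBu23} are needed only for the existence half of Theorem~\ref{thm:unique}. We include the usual proof.

\begin{proposition}\label{prop:exist}
The Petz family is compositional, tensorial, and inverting.
\end{proposition}

\begin{proof}
In $\retro^{\Petz}(\mE)\circ\retro^{\Petz}(\mF)$, the middle factors $\Ad_{\beta^{-1/2}}$ and $\Ad_{\beta^{1/2}}$ cancel, leaving $\retro^{\Petz}(\mF\circ\mE)$. Tensoriality holds because adjoints and powers factor over tensor products.

If $\mE$ is an isomorphism, then $\Phi:=\mE^*$ and $\Phi^{-1}$ are unital and completely positive. Any such map $\Psi$ obeys the Kadison--Schwarz inequality $\Psi(B)^\dag\Psi(B)\le\Psi(B^\dag B)$~\cite{Ch74}, so
\[
B^\dag B\le\Phi^{-1}\big(\Phi(B)^\dag\Phi(B)\big)\le\Phi^{-1}\big(\Phi(B^\dag B)\big)=B^\dag B.
\]
Thus $\Phi(B)^\dag\Phi(B)=\Phi(B^\dag B)$, and $\Phi$ is a $*$-isomorphism by polarization. It preserves minimal projections, hence the trace and the inner product, so $\mE=\Phi^*=\Phi^{-1}$. Then $\Phi(\beta)=\alpha$ gives $\Phi\circ\Ad_{\beta^{-1/2}}=\Ad_{\alpha^{-1/2}}\circ\Phi$, whence $\retro^{\Petz}(\mE)=\Phi=\mE^{-1}$.
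\end{proof}

\section{Involutivity of rotated Petz maps}

Involutivity must hold for every prior, so the prior in a counterexample may be chosen after $t$ is known. With this freedom, one phase is enough.

\begin{theorem}[{\cite[Theorem~6.5]{PaBu23}}]\label{thm:rotated}
The family $\retro^{\Petz,t}$ is involutive if and only if $t=0$.
\end{theorem}

\begin{proof}
Substituting~\eqref{eq:petz} into itself, the real powers of the states cancel:
\[
\retro^{\Petz,u}\big(\retro^{\Petz,t}(\mE)\big)=\Ad_{\beta^{-i(t+u)}}\circ\mE\circ\Ad_{\alpha^{i(t+u)}}.
\]
For $t=u=0$, this is $\mE$. Conversely, let $\mM:\matr_2\to\CC^2$ be the measurement of $X$, i.e., $\mM(\rho)=\big(\langle+|\rho|+\rangle,\langle-|\rho|-\rangle\big)$, with prior $\alpha\propto\diag(e^s,1)$ for some $s\in\R$. The prediction is $\beta=(\frac12,\frac12)$, so the left conjugation is trivial and
\begin{equation}\label{eq:phase}
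\retro^{\Petz,u}\big(\retro^{\Petz,t}(\mM)\big)(K)=e^{is(t+u)}\mM(K),
\qquad\text{where }\mM(K)=(\tfrac12,-\tfrac12)\ne0.
\end{equation}
If $u=t\ne0$, then $s=\pi/(2t)$ makes the phase $-1$.
\end{proof}

In words, retrodicting twice with this prior swaps the two outcomes. The same formula proves the assertion about averaged maps in~\cite[Section~6]{PaBu23}, for every measure.

\begin{corollary}\label{cor:averaged}
The family $\retro^{\Petz,\mu}$ is involutive if and only if $\mu$ is the point mass $\delta_0$.
\end{corollary}

\begin{proof}
For fixed states, \eqref{eq:petz} is real-linear in $\mE$. Integrating~\eqref{eq:phase} over $t$ and $u$ therefore shows that the double retrodiction of $\mM$ sends $K$ to $\varphi(s)^2\mM(K)$, where $\varphi(s):=\int e^{ist}d\mu(t)$. Involutivity forces $\varphi(s)=\pm1$ for all $s$, so $\varphi\equiv1$ because $\varphi$ is continuous and $\varphi(0)=1$. A probability measure is determined by its characteristic function, so $\mu=\delta_0$. The converse is part of Theorem~\ref{thm:rotated}.
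\end{proof}

\section{The uniqueness of retrodiction functors}

We now treat all the remaining candidates at once.

\begin{theorem}[cf.\ \cite{SLB26,OnUm26}]\label{thm:unique}
The Petz family is the unique retrodiction functor on $\St$.
\end{theorem}

Before the proof, we establish two lemmas. Fix a retrodiction functor $\retro$ and write $\mE^\sharp:=\retro(\mE)$. Canonical isomorphisms such as $\fA\otimes\CC\cong\fA$ are suppressed, which is harmless because $\sharp$ inverts them. There are two kinds of morphisms whose retrodictions we know from the start.
\begin{itemize}
\item The trace and the preparation $\tilde\alpha:c\mapsto c\alpha$ are the only morphisms between $(\fA,\alpha)$ and $(\CC,1)$, one in each direction. Hence $\sharp$ exchanges them.
\item Let $U\in\fA$ be a self-adjoint unitary commuting with $\alpha$. The \define{controlled flip}
\[
\mC_U:=\Ad_{W},\qquad W:=1\otimes\tfrac{1+U}{2}+X\otimes\tfrac{1-U}{2},
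\]
is an automorphism of $(\matr_2\otimes\fA,\tau\otimes\alpha)$. Since $W$ is a self-adjoint unitary, $\mC_U^\sharp=\mC_U=\mC_U^*$. Since $XZX=-Z$,
\begin{equation}\label{eq:flip}
\mC_U(Z\otimes A)=Z\otimes UA\qquad\text{whenever $A$ commutes with $U$.}
\end{equation}
\end{itemize}

\begin{definition}
A self-adjoint $A\in\fA$ is \define{fair} for $\alpha$ iff $-1\le A\le1$ and $\tr(\alpha A)=0$. In this case, the measurement with effects $(1\pm A)/2$, recorded on the diagonal of a qubit, is the morphism
\[
(\fA,\alpha)\xrightarrow{\mM_A}(\matr_2,\tau),\qquad
\mM_A(\rho):=\tfrac12\big(\tr(\rho)1+\tr(A\rho)Z\big).
\]
On $(\matr_2,\tau)$ itself, $\mD:=\mM_Z=\frac12(\id+\Ad_Z)$ is the projection onto the diagonal.
\end{definition}

\begin{lemma}\label{lem:coin}
We have $\mD^\sharp=\mD$, and $\mM_A\circ\mM_B^\sharp=\mM_B\circ\mM_A^\sharp$ whenever $A$ and $B$ are fair for $\alpha$.
\end{lemma}

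\begin{proof}
Every bit flip $\mN_p:=(1-p)\,\id+p\,\Ad_X$ on $(\matr_2,\tau)$ satisfies $\mN_p^\sharp=\mN_p$. Indeed, for $p\in\{0,1\}$ it is its own inverse. For $0<p<1$, the state $\omega:=\diag(1-p,p)$ is faithful, and $\sharp$ carries the circuit
\[
\mN_p=(\id\otimes\tr)\circ\mC_Z\circ(\id\otimes\tilde\omega)
\]
to itself. Since $\mD=\Ad_H\circ\mN_{1/2}\circ\Ad_H$, where $H=H^{-1}$ is the Hadamard matrix, also $\mD^\sharp=\mD$.

Now put $\mF:=\mM_A\circ\mM_B^\sharp$. We have $\mM_A=\mD\circ\mM_A$ and $\mM_B^\sharp=(\mD\circ\mM_B)^\sharp=\mM_B^\sharp\circ\mD$, so $\mF=\mD\circ\mF\circ\mD$. Thus $\mF$ is given by a $2\times2$ stochastic matrix acting on the diagonal. This matrix is doubly stochastic because $\mF(\tau)=\tau$, so $\mF=\mD\circ\mN_p\circ\mD$ for some $p\in[0,1]$. Therefore $\mF=\mF^\sharp$, and $\mF^\sharp=\mM_B\circ\mM_A^\sharp$ by involutivity.
\end{proof}

In this identity, the unknown dependence on $B$ on the left has become an explicit one on the right. That is the source of linearity in the next lemma.

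\begin{lemma}\label{lem:J}
For each object $(\fA,\alpha)$, there is a linear map $J_\alpha:\fA\to\fA$ with $J_\alpha(1)=\alpha$ and $J_\alpha(A)=\mM_A^\sharp(Z/2)$ for all fair $A$. These maps satisfy
\begin{enumerate}[(a)]
\item $\tr\big(AJ_\alpha(B)\big)=\tr\big(BJ_\alpha(A)\big)$ for all $A,B\in\fA$,
\item $\mE^\sharp\circ J_\beta=J_\alpha\circ\mE^*$ for every morphism $(\fA,\alpha)\xrightarrow{\mE}(\fB,\beta)$,
\item $J_{\alpha\otimes\beta}=J_\alpha\otimes J_\beta$, and
\item $J_\alpha(A)=A\alpha$ whenever $A$ commutes with $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two formulas define $J_\alpha$ on the set $S_\alpha$ consisting of $1$ and the fair elements. This set spans $\fA$, since $A-\tr(\alpha A)1$ is a multiple of a fair element for every self-adjoint $A$.

(a) For fair $A$ and $B$, the number $\tr\big(AJ_\alpha(B)\big)=\tr\big(Z\,(\mM_A\circ\mM_B^\sharp)(Z/2)\big)$ is symmetric in $A$ and $B$ by Lemma~\ref{lem:coin}. For fair $A$ and $B=1$, both sides of~(a) vanish. So (a) holds on $S_\alpha$. Consequently, if $\sum_kc_kB_k=0$ with $B_k\in S_\alpha$ and $c_k\in\CC$, then
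\[
\tr\Big(A\sum_kc_kJ_\alpha(B_k)\Big)=\tr\Big(\sum_kc_kB_k\,J_\alpha(A)\Big)=0\qquad\text{for all }A\in S_\alpha,
\]
which forces $\sum_kc_kJ_\alpha(B_k)=0$. Hence $J_\alpha$ extends linearly to $\fA$, and (a) follows by bilinearity.

(b) Both sides send $1$ to $\alpha$. If $B$ is fair for $\beta$, then $\mE^*(B)$ is fair for $\alpha$ and $\mM_B\circ\mE=\mM_{\mE^*(B)}$. Apply $\sharp$ and evaluate at $Z/2$.

(c) It suffices to evaluate at $A\otimes B$ with $A\in S_\alpha$ and $B\in S_\beta$. If $B=1$ or $A=1$, apply~(b) to $\id\otimes\tr$ or $\tr\otimes\id$, respectively. If both are fair, then measuring $A\otimes B$ amounts to keeping the parity of the two outcomes:
\[
\mM_{A\otimes B}=(\id\otimes\tr)\circ\mC_Z\circ(\mM_A\otimes\mM_B).
\]
Applying $\sharp$ and using~\eqref{eq:flip},
\[
J_{\alpha\otimes\beta}(A\otimes B)
=(\mM_A^\sharp\otimes\mM_B^\sharp)\big(\mC_Z(\tfrac Z2\otimes\tau)\big)
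=(\mM_A^\sharp\otimes\mM_B^\sharp)\big(\tfrac Z2\otimes\tfrac Z2\big)
=J_\alpha(A)\otimes J_\beta(B).
\]

(d) By the spectral theorem, the elements commuting with $\alpha$ are spanned by the self-adjoint unitaries $U$ among them. By (b) and (c), $\mC_U$ commutes with $J_\tau\otimes J_\alpha$. Evaluating at $Z\otimes1$, and using $J_\tau(Z)=\mD^\sharp(Z/2)=Z/2$ together with~\eqref{eq:flip}, gives
\[
\tfrac Z2\otimes J_\alpha(U)=\mC_U\big(\tfrac Z2\otimes\alpha\big)=\tfrac Z2\otimes U\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The Petz family is a retrodiction functor by Proposition~\ref{prop:exist} and Theorem~\ref{thm:rotated}. For uniqueness, set $T_\alpha:=\Ad_{\alpha^{-1/2}}\circ J_\alpha$. It is enough to show that $T_\alpha=\id$ for all $\alpha$, since Lemma~\ref{lem:J}(b) then reads $\mE^\sharp=\Ad_{\alpha^{1/2}}\circ\mE^*\circ\Ad_{\beta^{-1/2}}$. By (c) and (d), $T_{\alpha\otimes\beta}=T_\alpha\otimes T_\beta$, and $T_\alpha$ fixes everything that commutes with $\alpha$.

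The matrix units of $\fA$ in an eigenbasis of $\alpha$, chosen block by block, span $\fA$. Let $A$ be one of them, so that $\alpha A\alpha^{-1}=r^2A$ for some $r>0$. Take the qubit state $\omega\propto\diag(1,r)$, for which
\[
\omega K\omega^{-1}=r^{-1}K\qquad\text{and}\qquad\omega K^\dag\omega^{-1}=rK^\dag.
\]
Since $K\otimes K^\dag$ commutes with $\omega\otimes\omega$, we have $T_\omega(K)\otimes T_\omega(K^\dag)=K\otimes K^\dag$. Hence $T_\omega(K)=cK$ and $T_\omega(K^\dag)=c^{-1}K^\dag$ for some $c\ne0$. The map $\Ad_{\omega^{1/2}}$ scales $K$ and $K^\dag$ by the same positive number, so (a) applied to this pair gives $c=c^{-1}$. Finally, $A\otimes K\otimes K$ commutes with $\alpha\otimes\omega\otimes\omega$, so
\[
A\otimes K\otimes K=T_\alpha(A)\otimes cK\otimes cK=T_\alpha(A)\otimes K\otimes K.
\]
Thus $T_\alpha(A)=A$.
\end{proof}

\begin{remark}
The only auxiliary systems used above are $\CC$, qubits, and tensor products. The proof therefore applies unchanged to a retrodiction functor defined only on full matrix algebras, which is the setting of~\cite{SLB26}.

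It also applies to a functor defined only on commutative algebras. Replace $\matr_2$ by its diagonal subalgebra, to which $\mN_p$, $\mC_U$, and $\mM_A$ restrict. Then $\mD=\id$, so $H$ is not needed, and both lemmas hold as before. Part~(d) now determines $J_\alpha$ outright, and (b) becomes Bayes' rule $\mE^\sharp(B\beta)=\mE^*(B)\alpha$. This recovers the uniqueness of classical Bayesian inversion (cf.~\cite{OnUm26}).
\end{remark}

\section{A summary of the candidates}

By Theorem~\ref{thm:unique}, a family violates the axioms as soon as it differs from the Petz family on one morphism. For the candidates listed in~\cite{PaBu23}, such a morphism is easy to name.
\begin{itemize}
\item The rotated families with $t\ne0$ and the averaged families with $\mu\ne\delta_0$, including that of~\cite{JRSWW18}, already fail involutivity on the measurement of $X$ (Theorem~\ref{thm:rotated} and Corollary~\ref{cor:averaged}).
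\item The discard-and-prepare family $\mE\mapsto\tilde\alpha\circ\tr$ differs from $\retro^{\Petz}$ on the identity of a qubit.
\item The Surace--Scandi family~\cite{SuSc23} is defined by a constrained maximization of $\det(\retro(\mE)\circ\mE)$. For a classical bit flip of probability $\frac14$ with uniform prior, it returns the identity, whereas $\retro^{\Petz}$ returns the bit flip.
\item The Sutter--Tomamichel--Harrow families~\cite{STH16} are $\mE\mapsto\Ad_{U_\alpha^\dag}\circ\retro^{\Petz}(\mE)\circ\Ad_{U_\beta}$, with each unitary $U_\alpha$ commuting with $\alpha$. Regard $\mM_A$ as a channel to $\CC^2$. Agreement with $\retro^{\Petz}$ on all these channels makes $U_\alpha$ commute with the spanning set $\alpha^{1/2}S_\alpha\alpha^{1/2}$. So the axioms hold only when every rotation $\Ad_{U_\alpha}$ is trivial.
\end{itemize}

Our last step relied on the eigenvectors of $A\mapsto\alpha A\alpha^{-1}$ spanning the algebra. A state on a general von Neumann algebra need not have enough such eigenvectors, so we end with a problem that the argument does not settle.

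\begin{question}
Can the symmetry in Lemma~\ref{lem:coin} be used to prove the uniqueness of retrodiction functors on von Neumann algebras, as conjectured by Karmakar and Parzygnat~\cite[Conjecture~7.1]{KaPa26}?
\end{question}

\end{document}
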